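# SQP with Damped BFGS Updates for Convex Constrained Minimax Problems: Convergence in the Mean for Bounded Variables and Counterexamples for Free Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for line search SQP methods normally assume that the quasi-Newton matrices are bounded and uniformly positive definite. We remove this assumption for convex constrained finite minimax problems with locally Lipschitz gradients and a Slater point. The method uses an active set subproblem, an exact penalty line search with one nondecreasing parameter, and Powell's damped BFGS update. If the variables lie in a bounded polyhedron, the constraint violation tends to zero and the objective error tends to zero in the mean, at explicit rates. Neither linear independence nor bounded multipliers are assumed. Every accumulation point is optimal if, in addition, there are no nonlinear constraints or quadratic growth holds. The bounds on the variables cannot simply be dropped. With step halving, the method stays infeasible on a convex polynomial problem in two variables with a strongly convex quadratic objective, for an open set of initial points and matrices. On an unconstrained smooth convex minimax problem, it can converge to a nonstationary point.

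## 1. Introduction

Worst-case design, uniform approximation and robust estimation lead to the minimization of the largest of several smooth functions. We consider

$$\min_{x\in X}\ F(x)\qquad\text{s.t.}\quad g_i(x)\le 0,\quad i\in I, \tag{1}$$

where $F(x)=\max_{j\in J}f_j(x)$, the sets $I$ and $J$ are finite, and $X\subseteq\mathbb R^n$ is a closed polyhedron. Smooth nonlinear programming is the case $|J|=1$.

A standard tool for (1) is the sequential quadratic programming (SQP) method of Han and Powell [1–3]. It linearizes the functions, adds a term $\frac12d^TH_kd$, and performs a line search along the solution of the resulting quadratic program (QP). In computations, $H_k$ is usually generated by the damped BFGS formula of [2]. In proofs, it is usually assumed that

$$a\|d\|^2\le d^TH_kd\le b\|d\|^2\qquad\text{for all }k,\ d, \tag{2}$$

with constants $a,b>0$; see the survey [4]. The active set method of Luo and Wang [5] is typical. Its analysis assumes (2) and linear independence of the active gradients at every point, while its experiments use the damped formula. The authors close by asking whether both hypotheses can be removed.

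For one smooth convex function without constraints, Powell [6] proved that BFGS with a Wolfe line search converges without (2). Byrd, Nocedal and Yuan [7] extended this to the restricted Broyden class, and Byrd and Nocedal [8] turned the trace and determinant argument into a general tool. Related results are known for reduced Hessian methods under rank and definiteness conditions [9], for a feasible interior point method when one of the functions is strongly convex [10], and for variable metric proximal methods [11]. Trust region methods tolerate linearly growing matrices [12]. A BFGS method for unconstrained minimax problems with strongly convex pieces is studied in [13].

In the negative direction, BFGS can fail on nonconvex functions [14, 15] and when it is applied directly to nonsmooth convex functions [16]. SQP can cycle when its penalty parameters are allowed to decrease [17]. To our knowledge, it has not been decided whether line search SQP with BFGS updates and a nondecreasing penalty parameter converges on smooth convex problems.

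Two difficulties separate this question from [6]. First, the QP multipliers depend on $H_k$, and $H_{k+1}$ depends on the multipliers, so the two can grow together. Second, a function with zero multiplier can shorten the step without contributing any curvature to the update.

In this paper, we obtain the following results for convex problems with locally Lipschitz gradients and a Slater point.

1. If $X$ is bounded, or more generally if a solution exists and the iterates and QP directions are bounded, both hypotheses of [5] are unnecessary for the Han–Powell method. The violation is $O(k^{-1/3})$ and the mean objective error is $O(k^{-1/10})$ (Theorem 7).
2. In the same setting, every accumulation point is optimal if $I=\emptyset$ or if quadratic growth holds. The convergence is R-linear if the $f_j$ are strongly convex (Theorems 7 and 8).
3. If $X=\mathbb R^2$, each of the two difficulties can make the method fail, although the iterates are bounded and linear independence holds everywhere (Theorems 10 and 12). The first failure occurs on an open set of initial data, for backtracking factors of at least $1/2$.

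The trace estimate comes from [6], and the determinant argument for the linear rate from [8]. The new step in the positive results is a bound on the multipliers by the very quantity that the update removes from the trace. It allows the penalty parameter to be unbounded.

Section 2 states the algorithm, and Section 3 proves its convergence. Section 4 presents the two counterexamples. Section 5 contains concluding remarks.

## 2. SQP Algorithm with Damped BFGS Updates

**Definition 1.** The violation function is either $h(x)=\|g^+(x)\|_\infty$ or $h(x)=\|g^+(x)\|_1$, where $g_i^+=\max\{g_i,0\}$. We write $|\mu|$ for the dual norm, which is $\|\mu\|_1$ or $\|\mu\|_\infty$, respectively. The merit function is $P_\rho=F+\rho h$.

All other norms are Euclidean. We abbreviate $F_k=F(x^k)$ and $h_k=h(x^k)$.

**Algorithm A**

*Step 0.* Choose $x^0\in X$, a symmetric positive definite $H_0$, and parameters $\sigma,\beta,\kappa\in(0,1)$, $\varepsilon,\delta>0$, $\Gamma\ge1$, $\rho_{-1}\ge0$. Set $k=0$.

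*Step 1.* Choose $J_k\supseteq\{j: f_j(x^k)\ge F_k-\varepsilon\}$. Choose $I_k\supseteq\{i:g_i(x^k)\ge h_k-\varepsilon\}$ for the maximum norm, or $I_k\supseteq\{i:g_i(x^k)\ge-\varepsilon\}$ for the sum norm.

*Step 2.* Compute the solution $(d^k,z_k)$ of

$$\begin{aligned}
\min\quad& z+\tfrac12d^TH_kd\\
\text{s.t.}\quad& f_j(x^k)+\nabla f_j(x^k)^Td-F_k\le z,&& j\in J_k,\\
& g_i(x^k)+\nabla g_i(x^k)^Td\le0,&& i\in I_k,\\
& x^k+d\in X.
\end{aligned}\tag{3}$$

Let $(\lambda^k,\mu^k)$ be any multipliers of the first two groups of constraints, extended by zeros. If $d^k=0$, stop.

*Step 3.* Choose $\rho_k$ with

$$\max\{\rho_{k-1},|\mu^k|+\delta\}\le\rho_k\le\max\{\rho_{k-1},\Gamma(|\mu^k|+\delta)\},\tag{4}$$

and set $\Delta_k=\rho_kh_k-z_k$.

*Step 4.* Let $\alpha_k$ be the first number $\alpha$ in $1,\beta,\beta^2,\dots$ such that

$$P_{\rho_k}(x^k+\alpha d^k)\le P_{\rho_k}(x^k)-\sigma\alpha\Delta_k.\tag{5}$$

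Set $s_k=\alpha_kd^k$ and $x^{k+1}=x^k+s_k$.

*Step 5.* Let $L_k=\sum_j\lambda_j^kf_j+\sum_i\mu_i^kg_i$ and $y_k=\nabla L_k(x^{k+1})-\nabla L_k(x^k)$. Set

$$\theta_k=\begin{cases}1,& s_k^Ty_k\ge\kappa\, s_k^TH_ks_k,\\[1mm] \dfrac{(1-\kappa)s_k^TH_ks_k}{s_k^TH_ks_k-s_k^Ty_k},&\text{otherwise},\end{cases}\qquad \eta_k=\theta_ky_k+(1-\theta_k)H_ks_k,$$

$$H_{k+1}=H_k-\frac{H_ks_ks_k^TH_k}{s_k^TH_ks_k}+\frac{\eta_k\eta_k^T}{s_k^T\eta_k}.\tag{6}$$

Increase $k$ by one and return to Step 1.

**Remark 2.** For $\kappa=0.2$, Step 5 is the update of [2] that is used in [5]. The matrices are never reset, rescaled or regularized. Subproblem (3) has the form used in [5], but with a fixed $\varepsilon$ in place of the pivoting operation, whose analysis needs linear independence. Full index sets are allowed. Steps are accepted by the classical merit function rather than by a filter.

## 3. Global Convergence of the Algorithm

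We use the following assumptions.

**(A 1)** The functions $f_j$ and $g_i$ are convex on $\mathbb R^n$ and have locally Lipschitz gradients.

**(A 2)** Problem (1) has a nonempty solution set $\Omega$, with value $F^*$. Some $x^\circ\in X$ satisfies $g_i(x^\circ)<0$ for all $i\in I$.

**(A 3)** The sequences $\{x^k\}$ and $\{d^k\}$ are bounded.

Since $x^k$ and $x^k+d^k$ belong to $X$, assumption (A 3) holds whenever $X$ is bounded. Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem and the run, but not on $k$.

**Lemma 3.** *Suppose that (A 1) and (A 2) hold. Then Algorithm A is well defined, and the following statements are true.*

*(1) For every $v\in X$,*

$$F_k+z_k+(d^k)^TH_kd^k\le F(v)+(\mu^k)^Tg(v)+(v-x^k)^TH_kd^k.\tag{7}$$

*(2) We have*

$$(d^k)^TH_kd^k\le|\mu^k|h_k-z_k\le\Delta_k-\delta h_k.\tag{8}$$

*If $d^k=0$, then $x^k\in\Omega$.*

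*(3) If (A 3) also holds and $d^k\ne0$, then $|z_k|\le C$ and*

$$\alpha_k\ge c\min\Big\{1,\frac{\Delta_k}{\rho_k\|d^k\|^2}\Big\}\ge c\,\frac{\Delta_k}{\rho_k}.\tag{9}$$

*Proof.* Suppose that $H_k$ is positive definite. By convexity, $d=x^\circ-x^k$ is feasible in (3). After eliminating $z$, the objective is strongly convex, so the solution exists and is unique. Multipliers exist because the constraints are linear.

The KKT conditions give $\sum_j\lambda_j^k=1$ and

$$L_k(x^k)+\nabla L_k(x^k)^Td^k=F_k+z_k,$$

$$(\nabla L_k(x^k)+H_kd^k)^T(v-x^k-d^k)\ge0\qquad(v\in X).$$

Combining these with

$$F(v)+(\mu^k)^Tg(v)\ge L_k(v)\ge L_k(x^k)+\nabla L_k(x^k)^T(v-x^k)$$

proves (7). Taking $v=x^k$ and using (4) proves (8). If $d^k=0$, then Step 1 and (3) give $h_k=0$ and $z_k=0$, and (7) with $v\in\Omega$ gives $F_k\le F^*$.

Now let $d^k\ne0$, so that $\Delta_k>0$. The constants in this paragraph depend only on the data and on a bound for $\|x^k\|+\|d^k\|$. Since $J_k$ contains an index attaining $F_k$, we have $|z_k|\le C$. For $\alpha\in[0,1]$, $j\in J_k$ and $i\in I_k$,

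$$\begin{aligned}
f_j(x^k+\alpha d^k)&\le F_k+\alpha z_k+C\alpha^2\|d^k\|^2,\\
g_i(x^k+\alpha d^k)&\le(1-\alpha)g_i(x^k)+C\alpha^2\|d^k\|^2 .
\end{aligned}$$

Each omitted function has slack at least $\varepsilon$ and changes by at most $C\alpha$. As $\rho_k\ge\delta$, it follows that

$$P_{\rho_k}(x^k+\alpha d^k)\le P_{\rho_k}(x^k)-\alpha\Delta_k+C\rho_k\alpha^2\|d^k\|^2\qquad(0\le\alpha\le c).$$

Hence Step 4 terminates and the first inequality in (9) holds. The second follows from $\Delta_k\le C\rho_k$. Finally,

$$s_k^T\eta_k=\max\{s_k^Ty_k,\ \kappa s_k^TH_ks_k\}>0,\tag{10}$$

so $H_{k+1}$ is positive definite. ∎

In the rest of this section, (A 1)–(A 3) hold and the algorithm does not stop.

**Lemma 4.** *We have $\Delta_k/\rho_k\to0$ and $h_k\to0$.*

*Proof.* Put $M_k=h_k+(F_k-\inf_lF_l)/\rho_k\ge0$. Since $\rho_k$ is nondecreasing, (5) and (9) give

$$M_{k+1}\le M_k-c(\Delta_k/\rho_k)^2.$$

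Thus $\Delta_k/\rho_k\to0$. If $\{\rho_k\}$ is bounded, then $\delta h_k\le\Delta_k\to0$. Otherwise $h_k=\Delta_k/\rho_k+z_k/\rho_k\to0$. ∎

The second term of (6) removes from the trace the amount

$$\tau_k=\frac{\|H_kd^k\|^2}{(d^k)^TH_kd^k}.$$

The next lemma shows that $\tau_k$ also controls the multipliers.

**Lemma 5.** *For all $k\ge0$ and $K\ge1$,*

$$|\mu^k|\le C(1+\|H_kd^k\|),\qquad |\mu^k|\le C(1+\sqrt{\tau_k}+\tau_kh_k),\tag{11}$$

$$\operatorname{tr}H_K+\sum_{k<K}\tau_k\le CK.\tag{12}$$

*Proof.* Take $v=x^\circ$ in (7). Since $(\mu^k)^Tg(x^\circ)\le-c|\mu^k|$, the first bound in (11) follows. By (8),

$$\|H_kd^k\|^2=\tau_k(d^k)^TH_kd^k\le\tau_k(C+|\mu^k|h_k).$$

Therefore

$$|\mu^k|\le C+C\sqrt{\tau_k}+C\sqrt{\tau_kh_k|\mu^k|}\le C+C\sqrt{\tau_k}+C\tau_kh_k+\tfrac12|\mu^k|,$$

which proves the second bound.

Let $B$ be a ball containing the iterates, and let $B'$ be its unit neighborhood. With $\Lambda_k=C(1+|\mu^k|)$, the gradient of $L_k$ is $\Lambda_k$-Lipschitz and has norm at most $\Lambda_k/2$ on $B'$. The convex function $v\mapsto L_k(v)-\nabla L_k(x^k)^Tv$ is minimized at $x^k$. Comparing its values at $x^k$ and at $x^{k+1}-y_k/\Lambda_k\in B'$ gives

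$$L_k(x^{k+1})-L_k(x^k)-\nabla L_k(x^k)^Ts_k\ge\frac{\|y_k\|^2}{2\Lambda_k}.$$

Exchange the two iterates and add. This yields $\|y_k\|^2\le\Lambda_ks_k^Ty_k$. In particular $s_k^Ty_k\ge0$, and so $1-\kappa\le\theta_k\le1$.

By the Cauchy–Schwarz inequality,

$$\|\eta_k\|\le\theta_k\sqrt{\Lambda_ks_k^Ty_k}+(1-\theta_k)\sqrt{\tau_ks_k^TH_ks_k}\le\sqrt{\theta_k\Lambda_k+(1-\theta_k)\tau_k}\,\sqrt{s_k^T\eta_k}.$$

Taking traces in (6), we obtain

$$\operatorname{tr}H_{k+1}\le\operatorname{tr}H_k-\theta_k\tau_k+\Lambda_k.\tag{13}$$

By (11), $\Lambda_k\le C(1+\sqrt{\tau_k}+\tau_kh_k)$. Since $h_k\to0$, this is at most $C+(1-\kappa)\tau_k/2$ for all large $k$. Summing (13) proves (12). ∎

**Lemma 6.** *There are $\rho^*\ge0$ and $k_0$ such that $F+\rho^*h\ge F^*$ on $X$, and $\rho_k\ge\rho^*+\delta/2$ for $k\ge k_0$.*

*Proof.* By (A 2), problem (1) has a multiplier $\mu^*\ge0$ with $F+(\mu^*)^Tg\ge F^*$ on $X$. If $\rho_k\to\infty$, take $\rho^*=|\mu^*|$.

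Otherwise let $\bar\rho=\lim\rho_k$. By Lemma 4, $\Delta_k\to0$ and $z_k\to0$. By (12), there is a subsequence on which $\tau_k$ is bounded and $x^k$ tends to a point $\bar x$, which is feasible. On this subsequence, $\|H_kd^k\|^2\le\tau_k\Delta_k\to0$. Since $|\mu^k|\le\bar\rho-\delta$, passing to the limit in (7) gives

$$F^*\le F(\bar x)\le F(v)+(\bar\rho-\delta)h(v)\qquad(v\in X).$$

Take $\rho^*=\bar\rho-\delta$. ∎

We can now prove the main convergence theorem.

**Theorem 7.** *Suppose that (A 1)–(A 3) hold. Then Algorithm A either stops at a solution of (1) or generates an infinite sequence such that, for $K\ge2$,*

$$h_K\le CK^{-1/3},\qquad \rho_K\le CK^{2/3},\tag{14}$$

$$\frac1K\sum_{k<K}|F_k-F^*|\le C\Big(\frac{\rho_K\log K}{K}\Big)^{1/3}\le CK^{-1/10}.\tag{15}$$

*In particular, $\operatorname{dist}(x^k,\Omega)\to0$ along a set of indices of density one.*

*If $\{\rho_k\}$ is bounded, as it is when $I=\emptyset$, then $|F_K-F^*|\le CK^{-1/3}$ and every accumulation point solves (1).*

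*Proof.* For $k\ge k_0$, define

$$E_k=P_{\rho_k}(x^k)-F^*,\qquad N_k=\frac{E_k}{\rho_k-\rho^*}=h_k+\frac{F_k+\rho^*h_k-F^*}{\rho_k-\rho^*}.$$

By Lemma 6, the last numerator is nonnegative and $c\rho_k\le\rho_k-\rho^*\le\rho_k$. Consequently,

$$h_k\le N_k\le CE_k,\qquad |F_k-F^*|\le CE_k.\tag{16}$$

At a fixed point of $X$, an increase of the penalty parameter cannot increase the expression defining $N_k$. Hence (5) and (9) give

$$0\le N_{k+1}\le N_k-\frac{\sigma\alpha_k\Delta_k}{\rho_k-\rho^*}\le N_k-c\Big(\frac{\Delta_k}{\rho_k}\Big)^2.\tag{17}$$

Thus $N_k$ is positive and decreasing.

Take for $v$ in (7) the point of $\Omega$ nearest to $x^k$. With (8), this yields

$$E_k\le\Delta_k+\operatorname{dist}(x^k,\Omega)\sqrt{\tau_k\Delta_k}.\tag{18}$$

Put $e_k=\min\{1,E_k\}$ and $t_k=1+\tau_k$. The distance in (18) is bounded, and one of the two terms on the right is at least $E_k/2$. Therefore $\Delta_k\ge cE_ke_k/t_k$, and (17) becomes

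$$N_{k+1}\le N_k-cN_k^2e_k^2/t_k^2.\tag{19}$$

By (12) and Jensen's inequality,

$$\sum_{K\le k<2K}t_k^{-2}\ge cK.\tag{20}$$

From (19), $1/N_{k+1}\ge1/N_k+ce_k^2/t_k^2$. Also $e_k\ge cN_k\ge cN_{2K}$ for $k_0\le k<2K$. Summing over $K\le k<2K$, with $K\ge k_0$, gives $1/N_{2K}\ge cKN_{2K}^2$. Hence

$$N_K\le CK^{-1/3}.\tag{21}$$

This proves the first bound in (14). Since $\tau_k\le C(k+1)$, it follows from (11) that $|\mu^k|\le C(k+1)^{2/3}$. The second bound in (14) now follows from (4).

To prove (15), let

$$T=\{k: k_0\le k<K,\ N_{k+1}\ge1/K\}.$$

This is an initial segment of the indices from $k_0$ on. For $k<K$ we have $N_k\ge e_k/\rho_K$, so (19) implies

$$\log\frac{N_k}{N_{k+1}}\ge\frac{c\,e_k^3}{\rho_Kt_k^2}.$$

Summing gives $\sum_Te_k^3/t_k^2\le C\rho_K\log K$. By Hölder's inequality and (12),

$$\sum_Te_k\le\Big(\sum_T\frac{e_k^3}{t_k^2}\Big)^{1/3}\Big(\sum_Tt_k\Big)^{2/3}\le C(\rho_K\log K)^{1/3}K^{2/3}.$$

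All but at most one of the other indices in $[k_0,K)$ satisfy $N_k<1/K$, and hence $e_k\le\rho_K/K$. They contribute at most $1+\rho_K\le C\rho_K^{1/3}K^{2/3}$. By (16) and boundedness, $|F_k-F^*|\le Ce_k$. This proves (15).

A nonnegative sequence whose means tend to zero tends to zero along a set of density one. Along such a set $F_k\to F^*$ and $h_k\to0$, so boundedness gives $\operatorname{dist}(x^k,\Omega)\to0$.

Finally, if $\{\rho_k\}$ is bounded, then $E_K\le CN_K$. The last assertion follows from (16) and (21). ∎

We say that (1) has *quadratic growth* if, on each bounded subset of $X$,

$$\operatorname{dist}(v,\Omega)^2\le C\big(|F(v)-F^*|+h(v)\big).\tag{22}$$

This condition permits nonunique solutions and nonunique multipliers.

**Theorem 8.** *Suppose that (A 1)–(A 3) hold and that Algorithm A does not stop.*

*(1) Under quadratic growth, $|F_K-F^*|=O(K^{-1/2})$, $h_K=O(K^{-1})$, and every accumulation point solves (1).*

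*(2) If every $f_j$ is strongly convex, then $\{\mu^k\}$ and $\{\rho_k\}$ are bounded, and $x^k$ converges R-linearly to the solution.*

*Proof.* (1) By (16), (18) and (22), $E_k\le\Delta_k+C\sqrt{E_k\tau_k\Delta_k}$. Thus

$$\Delta_k\ge cE_k/t_k.\tag{23}$$

Now (17) gives $1/N_{k+1}\ge1/N_k+c/t_k^2$, and (20) gives $h_K\le N_K\le C/K$. By (11) and (4), $\rho_K\le C\sqrt K$. Therefore $E_K\le CK^{-1/2}$, and the assertions follow from (16).

(2) The function $F+\rho^*h$ is strongly convex and attains its minimum $F^*$ over $X$ at the solution. Hence (22) and (23) hold.

Put $\omega_k=(d^k)^TH_kd^k/\|d^k\|^2$, and note that $\omega_k\le\tau_k$. By (10) and strong convexity, $s_k^T\eta_k\ge c\|s_k\|^2$. The determinant formula for (6) gives

$$\det H_{k+1}=\det H_k\,\frac{s_k^T\eta_k}{s_k^TH_ks_k}\ge\frac{c}{\omega_k}\det H_k.$$

Since $\det H_K\le(CK)^n$ by (12), we obtain $\sum_{k<K}\log\omega_k\ge-CK$. The positive terms of this sum total at most $\sum_{k<K}\tau_k\le CK$. Its negative terms therefore total at least $-CK$.

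It follows that, for suitable constants, at least half of the indices in $[K,2K)$ satisfy both $\tau_k\le C$ and $\omega_k\ge c$. For these indices, (8) and (9) give $\alpha_k\ge c/\rho_k$, and (23) gives $\Delta_k\ge cE_k$. By (17), $N_{k+1}\le(1-c/\rho_k)N_k$. Hence, for large $K$,

$$N_{2K}\le C\exp(-cK/\rho_{2K}).\tag{24}$$

By (14) and (24), $N_k$ decreases faster than every negative power of $k$. By (17), so does $\Delta_k\le C\rho_k\sqrt{N_k}$. Thus $\|H_kd^k\|^2\le\tau_k\Delta_k\to0$. The first bound in (11) shows that $\{\mu^k\}$, and hence $\{\rho_k\}$, is bounded. Returning to (24), we get $E_k\le Ce^{-ck}$, and (16) and (22) complete the proof. ∎

**Remark 9.** Theorems 7 and 8 also hold for the damped restricted Broyden class. Here one adds to (6) the term

$$\vartheta_k(s_k^TH_ks_k)v_kv_k^T,\qquad v_k=\frac{\eta_k}{s_k^T\eta_k}-\frac{H_ks_k}{s_k^TH_ks_k},\qquad0\le\vartheta_k\le\bar\vartheta<1.$$

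Indeed, with $r=s_k^Ty_k/s_k^TH_ks_k$,

$$v_k=\frac{\theta_k(y_k-rH_ks_k)}{\max\{r,\kappa\}\,s_k^TH_ks_k}.$$

The trace of the added term is therefore at most

$$\bar\vartheta\theta_k^2\big(\sqrt{\Lambda_k/\kappa}+\sqrt{\tau_k}\big)^2\le\tfrac12(1+\bar\vartheta)\theta_k\tau_k+C\Lambda_k.$$

So (13) holds with $-c\tau_k+C\Lambda_k$ on the right, which suffices for (12). The added term cannot decrease the determinant.

## 4. Counterexamples

In this section $X=\mathbb R^2$ and $x=(u,w)$. Both examples satisfy (A 1) and (A 2) and have bounded iterates, so only the boundedness of the directions fails. Damping never occurs in them.

They also satisfy the linear independence hypothesis of [5]. It requires that, at every $x$, the vectors $(-1,\nabla f_j(x))$ with $f_j(x)=F(x)$ and $(0,\nabla g_i(x))$ with $g_i(x)=\|g^+(x)\|_\infty$ be linearly independent.

The first problem is

$$\begin{aligned}
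\min\quad& F(u,w)=\tfrac{21}{20}u^2+\tfrac12w^2\\
\text{s.t.}\quad& g_1=\varphi(w)=w^4+4w+2\le0,\qquad g_2=u^2-16\le0.
\end{aligned}\tag{25}$$

Its feasible set is a rectangle with Slater point $(0,-1)$. The constraint gradients are orthogonal, and each vanishes only where its constraint is strictly satisfied. Thus linear independence holds everywhere.

**Theorem 10.** *Let $\beta\ge1/2$, and fix the other parameters of Algorithm A and either violation function. There is a nonempty open set of pairs $(x^0,H_0)$ from which Algorithm A, applied to (25), generates an infinite bounded sequence with $g_1(x^k)\ge6$ for all $k$.*

*Proof.* Put $\gamma=21/10$, and note that

$$\varphi(1)=7,\qquad\varphi'(1)=8,\qquad\varphi''(1)=12.$$

For a point with $w$ near $1$ and a positive definite $H$, define

$$G=H_{11},\qquad S=\frac{\det H}{G},\qquad q=-\frac{\varphi(w)}{\varphi'(w)},\qquad p=-\frac{\gamma u+H_{12}q}{G}.\tag{26}$$

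For small $\zeta>0$, consider the initial pairs satisfying

$$|w-1|<\zeta,\quad|G-1|<\zeta,\quad|u|<1,\quad up<0,\quad|p|>1/\zeta,\quad p^2<\zeta S.$$

They form an open set. It is nonempty, as one sees by choosing first $H_{12}$ and then a large $H_{22}$.

We prove by induction that

$$\begin{gathered}
|w_k-1|\le\sqrt\zeta,\qquad|G_k-1|\le\sqrt\zeta,\qquad h_k\le7+\sqrt\zeta,\qquad u_kp_k\le5,\\
|p_k|\ge(1.09)^k/\zeta,\qquad p_k^2/S_k\le\zeta(0.96)^k.
\end{gathered}\tag{27}$$

These conditions hold for $k=0$. Assume that they hold up to $k$. We omit the index $k$ and mark the index $k+1$ by $+$. All $o(\cdot)$ terms refer to $\zeta\to0$. These terms and the constants are uniform in $k$ and in the initial pair. Since $u^2-16\le h\le8$, we have $|u|\le5$.

*The direction.* Put $d=(p,q)$ and

$$Q=d^THd=Sq^2+\frac{\gamma^2u^2}{G},\qquad\mu=\frac{Q+\gamma up+wq}{\varphi(w)}.$$

By (26), the first component of $Hd+\nabla F$ vanishes. Taking the inner product with $d$ identifies the second component, and we obtain

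$$Hd+\nabla F+\mu\nabla g_1=0.$$

By (27),

$$Q/S=\tfrac{49}{64}+o(1),\qquad p^2=o(Q),\qquad\mu\varphi(w)=(1+o(1))Q.\tag{28}$$

In particular, $\mu>0$.

The linearization of $g_1$ vanishes at $d$, and $1\in I_k$ because $g_1=h+o(1)$. The linearization of $g_2$ equals $u^2+2up-16$. It is negative when $up\le0$, because $|p|\ge|u|$. It is also negative when $0<up\le5$, because then $|u|<1$. Thus $d$ solves (3), with unique multipliers $(\mu,0)$.

By (28), $p^2=o(\rho)$. Since $|z|\le C|p|$, we also have $\Delta=\rho h-z\ge6\rho$.

*The step.* Since $F\ge0$ and the penalty parameter is nondecreasing, $h_l+F_l/\rho_l$ is nonincreasing in $l$. Therefore

$$h_+\le h_0+F_0/\rho_0\le7+C\zeta.$$

Hence $|u_+|\le5$ and $\alpha_k\le10/|p|$. Summing the steps in $w$ and using (27) gives $|w_+-1|\le C\zeta$.

We claim that

$$u_+p\ge-h/2\ge-4.\tag{29}$$

Let $\alpha^*=(-2up-h)/p^2$. If $\alpha^*\le0$, then $u_+p\ge up\ge-h/2$.

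Suppose that $\alpha^*>0$, and note that $\alpha^*=o(1)$. For $0<\alpha\le\alpha^*$,

$$g_2(x+\alpha d)-g_2(x)=\alpha(2up+\alpha p^2)\le-\alpha h,$$

so $g_2^+(x+\alpha d)\le(1-\alpha)g_2^+(x)$. Also $g_1(x+\alpha d)\le(1-\alpha)g_1(x)+C\alpha^2$. Thus

$$P_\rho(x+\alpha d)\le P_\rho(x)-\alpha\Delta+C\alpha^2(\rho+p^2).$$

For small $\zeta$, every such $\alpha$ passes (5). Since $\alpha_k<1$, the trial $\alpha_k/\beta$ was rejected, and so $\alpha_k>\beta\alpha^*\ge\alpha^*/2$. Therefore $u_+p=up+\alpha_kp^2\ge-h/2$, which proves (29).

*The update.* For some $\tilde w$ between $w$ and $w_+$,

$$y=\alpha_k\big(\gamma p,\ q+\mu\varphi''(\tilde w)q\big).$$

Put $Y=d^Ty/\alpha_k$. By (28),

$$\frac{s^Ty}{s^THs}=\frac YQ=\frac{\varphi(1)\varphi''(1)}{\varphi'(1)^2}+o(1)=\frac{21}{16}+o(1).$$

Hence $\theta_k=1$. The $(1,1)$ entry of (6) is

$$G_+=G-\frac{\gamma^2u^2}{Q}+\frac{\gamma^2p^2}{Y}.$$

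So $|G_+-G|\le Cp^2/S$, and summation gives $|G_+-1|\le C\zeta$. The determinant formula gives

$$\frac{S_+}{S}=\frac{G}{G_+}\cdot\frac YQ\ge1.3.$$

The first row of the secant equation $H_+s=y$ reads $(H_+)_{12}\,q=(\gamma-G_+)p$. Substituting it into (26), we find

$$\frac{p_+}{p}=-\Big(\frac{\gamma}{G_+}-1\Big)\frac{q_+}{q}-\frac{\gamma u_+}{G_+p}=-1.1+o(1).$$

For small $\zeta$, this ratio lies in $[-1.11,-1.09]$. Since $1.11^2/1.3<0.96$, the last two conditions of (27) follow for $k+1$. By (29), $u_+p_+\le4.44$. The other three conditions were proved above, so the induction is complete.

Finally, (27) shows that the iterates are bounded and that $g_1(x^k)=7+o(1)\ge6$. ∎

**Remark 11.** In this example the multiplier grows by a factor of about $21/16$ per iteration. The curvature of $g_1$ then dominates every secant pair, and $H_{11}$ stays near $1$ although the correct value is $2.1$. The direction oscillates with growing amplitude, and $g_2$ forces summable steps without ever receiving a multiplier.

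Algorithm A is invariant under linear changes of variables. After such a change, the failure therefore occurs with $H_0$ equal to the identity, on an open set of starting points. On the other hand, let $X$ be any bounded box containing $x^0$ and the feasible rectangle. Then Theorem 8 gives finite termination or R-linear convergence.

The second example has no constraints, so the penalty parameter plays no role in it.

**Theorem 12.** *Let $\kappa\le1/4$, and fix the other parameters of Algorithm A. There are convex $C^\infty$ functions $f_0,f_1,f_2$ on $\mathbb R^2$ and an initial pair with the following properties.*

*(1) $f_0>\max\{f_1,f_2\}$ everywhere, and $F=f_0$ has bounded level sets and a unique minimizer.*

*(2) Algorithm A, with $J=\{0,1,2\}$ and $I=\emptyset$, converges to a point $\bar x$ with $\nabla F(\bar x)\ne0$.*

*Proof.* We first prescribe the orbit. For $k\ge1$, let $a_k=2^{-k}$, and let $\alpha_k$ be the largest integer power of $\beta$ not exceeding $a_k/k^2$. Define

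$$w_k=\prod_{i\ge k}\Big(1+\frac{\alpha_i}2\Big)^{-1},\qquad\ell_k=\frac{3\alpha_kw_k}{2a_k},\qquad u_k=-\sum_{i\ge k}\ell_i,$$

$$d^k=w_k\begin{pmatrix}3/(2a_k)\\1/2\end{pmatrix},\qquad H_k=\begin{pmatrix}4a_k^2/3&-2a_k\\-2a_k&4\end{pmatrix}.$$

Then $c/k^2\le\ell_k\le C/k^2$. The points $x^k=(u_k,w_k)$ satisfy $x^{k+1}=x^k+\alpha_kd^k$ and tend to $\bar x=(0,1)$. The matrices are positive definite, and

$$H_kd^k=w_k(a_k,-1)^T,\qquad(d^k)^TH_kd^k=w_k^2.\tag{30}$$

*The functions.* Choose $M>8$ with

$$(1/\beta-1)(M/4-2)>4.$$

Let $\chi$ be a nondecreasing $C^\infty$ function that equals $0$ on $(-\infty,1-1/M]$ and $1$ on $[1,\infty)$.

Given a nondecreasing negative sequence $(b_k)_{k\ge2}$ with $|b_k|\le Ca_k$, define $\psi$ by $\psi(0)=0$ and

$$\psi'(u)=\begin{cases}b_2,&u\le u_2,\\ b_k+(b_{k+1}-b_k)\,\chi\big((u-u_k)/\ell_k\big),&u_k\le u\le u_{k+1},\ k\ge2,\\0,&u\ge0.\end{cases}$$

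This function is convex. It is $C^\infty$ because $a_k/\ell_k^r\to0$ for every $r$.

Let $\psi_0$ correspond to $b_k=-(M/3+2)a_k$. For $j=1,2$, let $\psi_j$ correspond to

$$b_k=\begin{cases}-a_kw_k,&k\equiv j\pmod2,\\-a_{k-1}w_{k-1},&\text{otherwise}.\end{cases}$$

These sequences are nondecreasing because $a_kw_k$ decreases. When $k\equiv j$, the function $\psi_j$ is affine on $[u_k,u_{k+1}]$.

Let $\psi_+$ be a convex $C^\infty$ function that vanishes for $u\le0$ and is positive for $u>0$. Put $\varepsilon'=\min\{\varepsilon,1\}/2$ and

$$\begin{aligned}
f_j&=\psi_j(u)+\tfrac12w^2\qquad(j=1,2),\\
f_0&=\psi_0(u)+\psi_+(u)+\tfrac12+\varepsilon'+M(w-1)+D(w-1)^2 .
\end{aligned}$$

For $j=1,2$ we have $\psi_0'\le\psi_j'$ on $u<0$, so $\psi_0\ge\psi_j$. Consequently,

$$f_0-f_j\ge\varepsilon'+(M-1)(w-1)+(D-\tfrac12)(w-1)^2>0$$

if $D$ is large. Fix such a $D$. The function $f_0$ is coercive and has the unique minimizer $(0,1-M/(2D))$, which proves (1). Also $\nabla F(\bar x)=(0,M)\ne0$.

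It remains to check that, for all large $k$, one iteration maps $(x^k,H_k)$ to $(x^{k+1},H_{k+1})$. Below, $o(1)$ refers to $k\to\infty$.

*The direction.* Let $j\in\{1,2\}$ satisfy $j\equiv k\pmod 2$, and let $j'$ be the other index. Both $f_j(x^k)$ and $f_{j'}(x^k)$ equal $F_k-\varepsilon'+o(1)$, so all three indices belong to $J_k$. The directional derivatives along $d^k$ are

$$\nabla f_j^Td^k=-w_k^2,\qquad\nabla f_{j'}^Td^k=-\tfrac52+o(1),\qquad\nabla f_0^Td^k=-3+o(1).$$

Hence only the linearization of $f_j$ attains the maximum at $d^k$. By (30), $H_kd^k+\nabla f_j(x^k)=0$. Thus $d^k$ solves (3), with $\lambda_j^k=1$ and $\Delta_k=1+\varepsilon'+o(1)<2$.

*The step.* Consider the convex function $\phi(\alpha)=F(x^k+\alpha d^k)$. Its derivative is $-3+o(1)$ on $[0,(1-1/M)\alpha_k]$ and is $M/4-3/2+o(1)$ at $\alpha_k$. Therefore

$$-4\alpha_k\le\phi(\alpha_k)-\phi(0)\le\Big(-3+\frac{M/4+3/2}{M}+o(1)\Big)\alpha_k\le-2\alpha_k,$$

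and $\alpha_k$ passes (5). For $\alpha\ge\alpha_k/\beta$, convexity gives

$$\phi(\alpha)-\phi(0)\ge-4\alpha_k+(\alpha-\alpha_k)(M/4-2)>0.$$

All earlier trials are therefore rejected.

*The update.* Since $\psi_j$ is affine along the step, $y_k=(0,\alpha_kw_k/2)^T$. Hence $s_k^Ty_k/s_k^TH_ks_k=1/4\ge\kappa$, and there is no damping. By (30), formula (6) produces

$$H_k-\begin{pmatrix}a_k^2&-a_k\\-a_k&1\end{pmatrix}+\begin{pmatrix}0&0\\0&1\end{pmatrix}=H_{k+1}.$$

Starting the algorithm at a sufficiently late pair of the orbit proves (2). ∎

## 5. Concluding Remarks

For smooth convex minimax problems with a Slater point, bounds on the variables replace both the matrix hypothesis (2) and linear independence in the analysis of SQP with damped BFGS updates. They give convergence in the mean in general, and optimality of every accumulation point in the cases listed in Theorems 7 and 8. Without bounds, the analogue of Powell's theorem is false, even for a strongly convex objective and a compact feasible set. Bounds that are redundant for the problem can thus be essential for the algorithm.

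Some questions remain open. We do not know whether every accumulation point is optimal under (A 1)–(A 3) alone, when the penalty parameter is unbounded. We also do not know whether the bounds can be omitted when all functions are convex quadratics. Finally, our proofs concern a merit function with one nondecreasing parameter. They do not cover separate weights for the constraints, filter acceptance or second-order corrections.
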